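# Can a Better Teacher Help? Tight Limits of Privileged Expert Distillation in Perturbed Block MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Privileged expert distillation trains a policy for a partially observed task by imitating an expert that sees the latent state. Song, Rohatgi, Singh and Bagnell (2025) showed that when each frame is corrupted with probability $\delta$, the error in imitating the optimal expert can grow as $\delta H$ over horizon $H$. They also found empirically that a different expert can be a better teacher. We determine how much can be gained by the best choice of expert, convex imitation loss and data-collection policy. We prove three results. **(1)** In a five-state example, a two-frame policy has value $1$, while every student of a state-based expert has value $e^{-\Omega(\delta H)}$. **(2)** An expert that also sees the last $m$ frames has the worst-case error, up to a factor $O(m+1)$, of stacking $m+1$ frames if it supplies actions, and $m+2$ frames if it supplies any convex loss. **(3)** When the expert's value is attainable from observations, $O(\log H)$ frames suffice exactly below a sharp noise threshold. The threshold is $1/2$ for frame-stacking, $2/3$ for action labels and $3/4$ for convex losses.

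## 1 Introduction

An agent with a noisy sensor must act on its history. The usual approach is *frame-stacking*, which runs reinforcement learning (RL) on a short window of that history. When a simulator exposes the latent state, one can instead train a state-based expert and distill it into an executable student.

Song et al. (2025) compare these approaches in the *$\delta$-perturbed Block MDP*. For small $\delta$, the error of RL decays exponentially with the window length (their Corollary 3.1). Distilling the optimal latent expert into a full-history student loses $O(\delta)$ under deterministic dynamics (Theorem 4.1) and at most $2\delta H$ in general (by Lemma 3.1). Under stochastic dynamics, every executable policy can be $\Omega(\min\{1,\delta H\})$-far from that expert in total variation (Proposition 5.1).

**Changing the expert.** That lower bound concerns one expert, and it does not bound value: in its hard instance, distillation loses only $O(\delta)$. Indeed, Section 6 of the same paper shows that training the expert with extra motor noise can improve the student, and the authors leave the wider design space open. One could adapt the expert to the student (Warrington et al., 2021), distill values in place of actions (Ross and Bagnell, 2014), or show the expert some of the student's frames. We ask: *how far can these changes go?*

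**Our contributions.**

1. We show that no state-based expert removes the $\delta H$ error, under any convex loss. With action labels, even the leading constant in $2\delta H$ cannot be improved.
2. We give nearly matching bounds for experts that see $m$ frames. In the worst case, privileged information and unlimited student memory together save only two frames.
3. For tasks in which partial observability costs no value, we find the exact noise level that each kind of supervision tolerates. The main tool is a combinatorial lemma that routes all plausible latent paths through a bounded number of states.

## 2 Preliminaries

We use the finite, layered POMDPs of Song et al. (2025), with states $s_h$, observations (*frames*) $x_h$, actions $a_h\in\mathcal A_h$, transitions $\mathbb P_h$ and emissions $\mathbb O_h$. Rewards are nonnegative and total at most $1$. We write $J(\pi)$ for value, $\pi^\star$ for an optimal executable policy and $\pi^{\sf latent}$ for an optimal latent policy. The belief $\mathbf b_h$ is the posterior of $s_h$ given $(x_{1:h},a_{1:h-1})$. An $L$-step policy depends only on $z_h=(x_{h-L+1:h},a_{h-L:h-1})$.

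**Perturbed Block MDPs.** A POMDP is a $\delta$-perturbed Block MDP if $\mathbb O_h=(1-\delta)\widetilde{\mathbb O}_h+\delta E_h$, where $E_h$ is arbitrary and the distributions $\widetilde{\mathbb O}_h(\cdot\mid s)$ have disjoint supports. Fix a decoder $\phi$ that maps each support to its state. Under any policy, the *error bits* $e_h=\mathbf 1\{\phi(x_h)\ne s_h\}$ are dominated by independent Bernoulli$(\delta)$ variables. Conversely, for $\delta<1$, an emission is $\delta$-perturbed if some decoder errs with probability at most $\delta$ from every state.

**Experts and students.** A *convex loss* is a lower semicontinuous convex function $\Delta(\mathcal A_h)\to(-\infty,\infty]$ that is finite at the uniform distribution.

**Definition 2.1.** An *$m$-frame expert* assigns a convex loss $\ell_h(\sigma_h,\cdot)$ to each privileged view
$$\sigma_h=(s_{1:h},\,a_{1:h-1},\,e_{1:h},\,x_{h-m+1:h}).$$
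It is an *action expert* if $\ell_h(\sigma,p)=-\sum_a g_h(a\mid\sigma)\log p(a)$ for some policy $g$. Given a window length $L\le H$ and a data-collection policy for each step, its *student* is
$$\widehat\pi_h(z)=\arg\min_{p\in\Delta(\mathcal A_h)}\mathbb E[\ell_h(\sigma_h,p)\mid z_h=z].$$

Ties are broken by a fixed total order, such as the lexicographic order or highest entropy first. At windows of probability zero, the conditional loss is taken to be zero. Some such convention is needed, since otherwise every policy would be a student of the zero loss.

We compare three classes:

- $\Pi^m_{\sf stack}$: the $m$-step policies, for $m\ge1$.
- $\Pi^m_{\sf act}$: all students of $m$-frame action experts.
- $\Pi^m_{\sf cvx}$: all students of $m$-frame experts.

The last two classes allow any window length and any data collection, and the expert may be designed with full knowledge of the POMDP. They cover behavior cloning, Forward and DAgger in the infinite-sample limit (Ross and Bagnell, 2010; Ross et al., 2011). Convex losses include cross-entropy, squared error, and the expected cost under any $Q$-function, with or without entropy regularization. Experts trained with motor noise are $0$-frame experts.

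The student of an action expert is $\mathbb E[g_h(\cdot\mid\sigma_h)\mid z_h]$. Equivalently, it draws a view from its posterior and follows the expert there.

**Additional notation.** Let $\mu_n=\Pr[\mathrm{Bin}(n,\delta)\ge n/2]$. For fixed $n$, this is $\Theta(\delta^{\lceil n/2\rceil})$.

## 3 No State-Based Expert Prevents Compounding Error

**Theorem 3.1 (See Appendix C).** *Let $\delta\in(0,1/2]$ and $H\ge2$.*

*(a) For every $\xi>0$, there is a $\delta$-perturbed Block MDP in which a memoryless policy has value $1$, but*
$$J(\pi)\le\big(1-2\delta(1-\delta)+\xi\big)^H\qquad\text{for all }\pi\in\Pi^0_{\sf act}.$$

*(b) There is a $\delta$-perturbed Block MDP with five states, nine observations and two actions in which a $2$-step policy has value $1$, but*
$$J(\pi)\le(1-\delta/4)^{\lfloor H/2\rfloor}\qquad\text{for all }\pi\in\Pi^0_{\sf cvx}.$$
*With deterministic transitions, the same holds with the bound $1-\delta/4$.*

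In (a), each frame displays two candidate states, and one action is safe for both. The expert knows which state is true, but not which rival the student is considering. Actions affect nothing except survival, so the failure does not involve information gathering.

A cost-sensitive loss would solve that example. In (b), the correct action depends on the parity of two indices, one from each candidate. The student's objective is a sum of one term per candidate, and minimizing a convex objective of this form cannot compute parity.

**Comparison with the optimal expert.** Taking $\xi=\delta^2$, the gap in (a) is $(2-o(1))\delta H$ as $\delta H\to0$. The unmodified optimal expert already guarantees $2\delta H$. Smoothing can help on particular tasks, but it cannot improve this worst-case guarantee to first order. By (b), the $O(\delta)$ term for deterministic dynamics is also unavoidable.

## 4 A Privileged Expert Is Worth Two Frames

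Theorem 3.1 suggests showing the expert what the student sees. Define
$$\mathsf{Gap}(\Pi')=\sup_{\mathcal P}\Big[J(\pi^\star)-\sup_{\pi\in\Pi'}J(\pi)\Big],$$
where $\mathcal P$ ranges over $\delta$-perturbed Block MDPs with horizon $H$.

**Theorem 4.1 (See Appendix D).** *Let $\delta\in(0,1/4]$, and let $(\Pi',n)$ be one of*
$$(\Pi^m_{\sf stack},\,m),\qquad(\Pi^m_{\sf act},\,m+1),\qquad(\Pi^m_{\sf cvx},\,m+2).$$
*If $H\ge n+1$, then*
$$\frac1{4608}\min\Big\{1,\frac{H\mu_n}{n}\Big\}\;\le\;\mathsf{Gap}(\Pi')\;\le\;\min\{1,\,6H\mu_n\}.$$
*The lower bounds use at most five states and three actions. The upper bounds are attained by $n$-step policies, trained by Forward in the last two cases.*

For fixed $m$, the gap is therefore $\Theta(\min\{1,H\delta^k\})$, with the following exponents $k$.

| Frames $m$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Frame-stacking | n/a | 1 | 1 | 2 | 2 |
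| Best action expert | 1 | 1 | 2 | 2 | 3 |
| Best expert and convex loss | 1 | 2 | 2 | 3 | 3 |

The experts in the upper bound run the Bayes filter from the true state $s_{h-m}$. The student gains one frame by using $x_{h-m}$ to infer that state. Value labels gain a second frame, $x_{h+1}$: averaging $Q$-values is exact for the current reward, so only ambiguity that survives the next observation causes error. The lower bound shows that no other design gains a third.

**Comparison with RL.** Fix $\delta$ and a sufficiently small target error. As $H\to\infty$, all three classes need
$$m=(2+o(1))\,\frac{\log H}{\log\frac1{4\delta(1-\delta)}}.$$
An expert that is reliable in the worst case must read essentially the whole frame-stack that RL would use.

## 5 Sharp Noise Thresholds When the Expert's Value Is Attainable

Call a POMDP *lossless* if $J(\pi^\star)=J(\pi^{\sf latent})$. The state may remain ambiguous, provided the ambiguity never forces a bad action. The examples in Theorem 3.1 are lossless. In this class, a privileged expert can be worth far more than two frames when the noise is high.

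**Theorem 5.1 (See Appendix E).** *Let $(\Pi',\delta_\star)$ be one of*
$$(\Pi^m_{\sf stack},\,\tfrac12),\qquad(\Pi^m_{\sf act},\,\tfrac23),\qquad(\Pi^m_{\sf cvx},\,\tfrac34).$$

*(a) If $\delta<\delta_\star$, every lossless $\delta$-perturbed Block MDP admits $\pi\in\Pi'$ with*
$$J(\pi^\star)-J(\pi)\le2H^2\exp\!\big(-2\lfloor m/3072\rfloor(\delta_\star-\delta)^2\big).$$

*(b) If $\delta\ge\delta_\star$, there is a lossless $\delta$-perturbed Block MDP with at most five states and three actions in which $J(\pi^\star)=1$, but*
$$J(\pi)\le(7/8)^{\lfloor H/(m+2)\rfloor}\qquad\text{for all }\pi\in\Pi'.$$

Thus the number of frames required jumps from $O(\log H)$ to $\Omega(H)$ at $\delta_\star$. The students in (a) are trained by Forward on full histories. For $\delta\ge1/2$, belief contraction can fail completely, so their success needs a different explanation.

Suppose $\delta<r/(r+1)$. Over a long interval, the true path very likely agrees with the decoder more than a $1/(r+1)$ fraction of the time. Among any $r+1$ such paths, two must meet. Lemma B.4 turns this into $r$ *hub* states, computable from recent frames, that account for all plausible paths. The older history matters only through which hubs remain possible.

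One hub needs no expert. With two hubs, either one action serves both, or only one is possible and the expert's label identifies it. Three hubs can be handled by a cost-sensitive loss, but not by action labels. Four hubs can encode parity, which defeats every convex loss.

## 6 Limitations and future work

Our results concern population minimizers over unrestricted function classes. The experts in the upper bounds use the model, and we do not claim that they can be computed efficiently. The lower bounds do not cover nonconvex losses, critics that see the entire observation history, or planning with a learned belief.

A factor $n$ remains in Theorem 4.1, and we have not optimized the decay rate in Theorem 5.1. The positive result for $2/3\le\delta<3/4$ is the only one that uses old error bits. We do not know whether they are needed.

## A Additional Related Work

**Failures of distillation.** Arora et al. (2018) and Weihs et al. (2021) show that imitating an optimal privileged expert can fail. The closest lower bounds are Proposition 5.1 of Song et al. (2025) and the example of Cai et al. (2024), which treats $f$-divergence losses in observable POMDPs. These results fix the expert. Ours hold for all experts, including any state-based expert produced by adaptation to the student (Warrington et al., 2021; Messikommer et al., 2024).

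**Finite memory.** Kara and Yüksel (2022) and Golowich et al. (2023) derive window guarantees from filter stability. The frame-stacking case of Theorem 4.1 is of this type and serves as our benchmark. Kutay et al. (2026) prove lower bounds for limited controller memory. Our students may have unlimited memory.

**Techniques.** Averaging privileged $Q$-values goes back to QMDP (Littman et al., 1995) and the fast informed bound (Hauskrecht, 2000); see also Choudhury et al. (2018). Our sensing gadget is a variant of the Tiger problem. The parity obstruction is that of Minsky and Papert (1969), and Lemma B.1 is related to the convex level sets of property elicitation (Lambert et al., 2008). Coupling conditional Markov chains is standard in filtering (Douc et al., 2009). Winning sets come from the subset construction of Reif (1984), and the count behind $r/(r+1)$ is familiar from list decoding (Elias, 1957).

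## B Technical Lemmas

With two actions, identify a distribution with its probability of action $1$. Let $p(f)$ be the selected minimizer of a convex loss $f$.

**Lemma B.1.** *For convex losses $f,g$ on $[0,1]$, the point $p(f+g)$ lies weakly between $p(f)$ and $p(g)$.*

*Proof.* Suppose $p(f)\le p(g)<p:=p(f+g)$; the other cases are symmetric. A convex function is nondecreasing to the right of a minimizer, so $f(p(g))\le f(p)$ and $g(p(g))\le g(p)$. Since $p$ minimizes $f+g$ and the minimum is finite, both are equalities. Hence $p$ and $p(g)$ both minimize $g$, and both minimize $f+g$. The tie-breaking order would have to rank each before the other. ∎

**Gadgets.** A *gadget* is a short POMDP in which specified state–action pairs cause failure with specified probabilities. It begins with an *opening frame* and at least $m$ further frames, followed by its *first decision*. Until that decision, the state is constant and only one action is available.

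The *$N$-fold repetition* runs $N$ independent copies in sequence, padded with idle steps to horizon $H$. Failure leads to an absorbing state that is observed exactly. The only reward is at the end of copy $N$, where an agent that has not failed receives the probability that its last action succeeds. Thus $J$ is the survival probability.

The *local view* consists of the gadget's state, the error bit of its opening frame, and its other frames up to the first decision. A *local rule* makes that decision by minimizing the expectation of a convex loss that depends on the local view, given all of the gadget's frames so far. It is a *local action rule* if the loss is that of an action expert.

**Lemma B.2.** *Suppose every executable strategy whose first decision follows a local rule fails with probability at least $f$. Then every $\pi\in\Pi^m_{\sf cvx}$ has $J(\pi)\le(1-f)^N$ in the $N$-fold repetition. The same holds for local action rules and $\Pi^m_{\sf act}$.*

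*Proof.* Fix a history that reaches the start of a copy without failure. It suffices to show that the student's first decision in this copy follows a local rule of the right kind.

Suppose its window includes the opening frame, and let $z^-$ be the part of the window preceding the copy. Under any data-collection policy, conditional on survival, the copy's state and frames up to the first decision are independent of the past. The expert's $m$ frames exclude the opening frame. Average the expert's loss over the past, conditional on $z^-$ and survival. The result is a convex loss depending only on the local view, and the student minimizes its conditional expectation. An average of action-expert losses is again an action-expert loss.

If that conditioning event has probability zero, the student's rule is constant. If the window omits the opening frame, the rule depends only on the later frames. In both cases it is a local action rule, obtained from an expert that plays the rule itself. ∎

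**Lemma B.3.** *Fix an executable policy and steps $t\le h$. Let $Y$ and $Y'$ be functions of $(x_{1:h},a_{1:h-1},s_t)$, each of which determines $(x_{t:h},a_{t:h-1})$. Then*
$$\mathbb E\,\mathsf{TV}\big(\mathbb P(s_h\in\cdot\mid Y),\,\mathbb P(s_h\in\cdot\mid Y')\big)\le2\mu_{h-t+1}.$$

*Proof.* Given the history and $s_t$, the path $s_{t:h}$ has probability proportional to
$$\prod_{u=t+1}^h\mathbb P_u(s_u\mid s_{u-1},a_{u-1})\,\mathbb O_u(x_u\mid s_u).$$
It is therefore a Markov chain whose kernels depend only on $(x_{t+1:h},a_{t:h-1})$. Conditioning on $Y$ or on $Y'$ changes only its initial law.

Run these two chains independently until they meet, and together afterwards. The total variation is at most the probability that independent copies never meet. If each copy agrees with $\phi(x_u)$ at more than half of the steps, they meet. Each copy, jointly with $x_{t:h}$, has the law of the true path. So each violates this condition with probability at most $\mu_{h-t+1}$. ∎

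**Lemma B.4 (Hubs).** *Set $k_0=1$ and $k_r=(r^3+r+2)k_{r-1}$. Partition the layers of a layered directed graph into $k_r$ consecutive intervals. Let $\Gamma$ be a set of paths from the first layer to the last. Suppose that in each interval, any $r+1$ members of $\Gamma$ include two that share a vertex.*

*Then there is a set of at most $r$ vertices such that, for every $C\in\Gamma$, some directed path from the start of $C$ to the end of $C$ passes through the set.*

*Proof.* We use induction on $r$. For $r=0$, the hypothesis says that $\Gamma$ is empty.

For $r\ge1$, group the intervals into $k_{r-1}$ stretches of $N=r^3+r+2$ intervals. If in every stretch any $r$ members include two that meet, apply the induction hypothesis to the stretches.

Otherwise, fix a stretch and paths $P_1,\dots,P_r\in\Gamma$ that are pairwise disjoint on it. Number its intervals $1,\dots,N$. By hypothesis, every $C\in\Gamma$ meets some $P_i$ in each of these intervals. Let $v_{i,j}$ be the last vertex of $P_i$ in interval $j$. We claim that $\{v_{1,j},\dots,v_{r,j}\}$ works for some $j\in\{r+1,\dots,N-1\}$.

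Suppose not, and let $C_j$ be a counterexample for each such $j$. The path $C_j$ meets some $P_i$ in two of the first $r+1$ intervals; let $u\le r$ be the earlier one. It also meets some $P_{i'}$ in interval $j+1$. There are $r^3$ possible triples $(i,u,i')$ and $r^3+1$ values of $j$. Hence some $j<j'$ have the same triple. Now travel as follows:

1. Follow $C_{j'}$ until it meets $P_i$ in interval $u$.
2. Follow $P_i$ until it meets $C_j$ in a later interval, numbered at most $r+1\le j$.
3. Follow $C_j$ until it meets $P_{i'}$ in interval $j+1\le j'$.
4. Follow $P_{i'}$ through $v_{i',j'}$ until it meets $C_{j'}$ in interval $j'+1$.
5. Follow $C_{j'}$ to its end.

This joins the endpoints of $C_{j'}$ through $v_{i',j'}$, a contradiction. ∎

## C Omitted Proofs for State-Based Experts

Both gadgets below have a parameter $\varepsilon\le1/2$. For later use, we insert $m$ *blank* frames after the opening frame, each uniform on the gadget's state space and independent of everything else. With $q$ states, the gadget is $\delta$-perturbed if $\delta\ge\varepsilon$ and, when $m>0$, also $\delta\ge1-1/q$.

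### C.1 The pair gadget

The state $s$ is uniform on $[q]$. The sensor draws $s'$ uniformly from $[q]\setminus\{s\}$. The opening frame is $(s,s')$ with probability $1-\varepsilon$ and $(s',s)$ otherwise, and the decoder reads the first coordinate. The agent selects a two-element subset of $[q]$, and fails unless it contains $s$. Selecting the displayed pair never fails.

A local action rule draws a local view from its posterior and acts on that view. Let $\tilde s$ be the sampled state. Then
$$\Pr[s=\tilde s]=\varepsilon^2+(1-\varepsilon)^2.$$
The sampled view and the frames have the same joint law as the true view and the frames. So, given the sampled view, the other displayed state is uniform on $[q]\setminus\{\tilde s\}$. The selected set contains it with probability at most $2/(q-1)$. Hence
$$\Pr[\text{survival}]\le1-2\varepsilon(1-\varepsilon)+\frac2{q-1}.\tag{1}$$

When $q=3$ and $\varepsilon=1/2$, the law of $s$ given the sampled view has masses $(1/2,1/4,1/4)$. In this case
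$$\Pr[\text{survival}]\le3/4.\tag{2}$$

### C.2 The parity gadget

The state $(t,i)$ is uniform on $\{0,1\}^2$. The opening frame is $(y,i_0,i_1)$, where $i_t=i$, the bit $i_{1-t}$ is uniform, and $y$ is $t$ flipped with probability $\varepsilon$. It decodes to $(y,i_y)$.

The first decision is a bit $a$. The state then becomes $(t,k)$ with $k=i\oplus ta$. The next frame is $(y',k)$, where $y'$ is an independent $\varepsilon$-noisy copy of $t$. Finally the agent guesses $t$, and fails if it is wrong.

If $a\ne i_0\oplus i_1$, then $t=k\oplus i_0$, so there is a strategy that never fails. If $a=i_0\oplus i_1$, then $k=i_0$ for both values of $t$. The agent then has only two noisy copies of $t$. Guessing $y$ is optimal, and it fails with conditional probability $\varepsilon$.

Fix $y$ and the blank frames. The pair $(i_0,i_1)$ is uniform and independent of $t$, and the opening error bit is $y\oplus t$. So the conditional loss of a local rule has the form
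$$f_{i_0i_1}=F_{i_0}+G_{i_1},$$
where the two terms come from $t=0$ and $t=1$. Therefore $f_{00}+f_{11}=f_{01}+f_{10}$.

Write $p_{i_0i_1}=p(f_{i_0i_1})$. Applying Lemma B.1 to both sums gives $\min(p_{00},p_{11})\le\max(p_{01},p_{10})$. The probability that $a=i_0\oplus i_1$ is thus
$$\tfrac14\big[(1-p_{00})+(1-p_{11})+p_{01}+p_{10}\big]\ge\tfrac14.$$
Consequently
$$\Pr[\text{survival}]\le1-\varepsilon/4.\tag{3}$$

**Proof of Theorem 3.1.** Take $m=0$ and $\varepsilon=\delta$. For (a), repeat the pair gadget $H$ times with $2/(q-1)\le\xi$, and apply (1) and Lemma B.2. For (b), repeat the parity gadget $\lfloor H/2\rfloor$ times and use (3). A single copy has deterministic transitions. ∎

## D Omitted Proofs for Experts with Frames

### D.1 Lower bounds in Theorem 4.1

Let $T_j=\binom{2j}{j}(\delta(1-\delta))^j$. For $\delta\le1/4$, successive binomial probabilities beyond the midpoint shrink by a factor of at least $3$. This gives the first bound below; the last is Markov's inequality:
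$$\mu_{2j-1}\le\mu_{2j}\le\tfrac32T_j,\qquad T_{j+1}\le4\delta T_j,\qquad\mu_n\le\tfrac12.\tag{4}$$

Each gadget below hides a uniform bit $c$. A *noisy frame* is $c$ flipped independently with probability $\delta$. The *excess* of a strategy is its failure probability minus the optimal failure probability $f^\star$.

**The recall gadget, for $\Pi^m_{\sf stack}$.** The opening frame shows $c$ exactly. After $m$ noisy frames, the agent must guess $c$. Here $f^\star=0$. An $m$-step policy sees only the noisy frames and forced actions, so it fails with probability at least $\mu_m/2$ in each copy.

**The hedging gadget, for $\Pi^m_{\sf act}$.** Let $j=\lceil(m+1)/2\rceil$. The opening frame is $(\varepsilon,y)$, where $\varepsilon$ is uniform on $\{0,\delta\}$ and $y$ is $c$ flipped with probability $\varepsilon$. It decodes to $y$. After $2j-1$ noisy frames, the agent guesses $c$ or hedges. A wrong guess fails, and hedging fails with probability $1/4$.

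Fix $y=1$ and a sequence of noisy frames with exactly $j$ zeros. Put $\theta=(\delta(1-\delta))^j$. Let $g$ be the expert's hedging probability when $c=1$ and the opening frame is correct.

- The case $\varepsilon=0$ has joint probability at least $\theta/4$. Here $c=1$ is certain and the student hedges with probability $g$. The conditional excess is at least $g/4$.
- The case $\varepsilon=\delta$ has joint probability $\theta/2$. Here $c$ is uniform and the student guesses with probability at least $(1-g)/2$. The conditional excess is at least $(1-g)/8$.

Together they contribute at least $\theta/16$. There are $\frac12\binom{2j}{j}$ such sequences, so the excess is at least $T_j/32\ge\mu_{m+1}/48$.

**The sensing gadget, for $\Pi^m_{\sf cvx}$.** Let $j=\lceil m/2\rceil$. The opening frame is $(\varepsilon,y)$ as above, now with $\varepsilon$ uniform on $\{0,\delta/2,\delta\}$. After $2j$ noisy frames, the agent chooses a bit $a$, which is recorded in the next state and frame.

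- If $a=0$, the next frame shows $c$ flipped with probability $\delta/2$.
- If $a=1$, the agent fails with probability $\delta/8+c/2$, and otherwise sees $c$ exactly.

The agent must then guess $c$.

Fix $y=0$ and a sequence of noisy frames with exactly $j$ zeros. The posterior probability of $c=1$ is $\varepsilon$. The best achievable failure probability is $\min(\varepsilon,\delta/2)$ after action $0$, and $\delta/8+\varepsilon/2$ after action $1$. Thus action $1$ is better by $\delta/8$ when $\varepsilon=\delta/2$, and worse by $\delta/8$ at the other two levels.

The conditional loss $f_\varepsilon$ of a local rule satisfies $2f_{\delta/2}=f_0+f_\delta$. By Lemma B.1,
$$p(f_0)+\big(1-p(f_{\delta/2})\big)+p(f_\delta)\ge1.$$
For each level $\varepsilon$, these histories have total probability $T_j/6$. So the excess is at least $\delta T_j/48\ge\mu_{m+2}/288$, by (4).

**Repetition.** In all three cases, the gadget has at most $n+1$ steps and excess at least $\Delta:=\mu_n/288$. A majority vote, taking action $0$ in the sensing gadget, gives $f^\star\le\mu_n$. Take
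$$N=\min\Big\{\Big\lfloor\frac H{n+1}\Big\rfloor,\Big\lfloor\frac1{2\mu_n}\Big\rfloor\Big\}\ge\frac14\min\Big\{\frac Hn,\frac1{\mu_n}\Big\}.$$
By Lemma B.2, or directly for the recall gadget, the gap is at least
$$(1-f^\star)^N-(1-f^\star-\Delta)^N\ge(1-f^\star)^N\big(1-(1-\Delta)^N\big)\ge\frac{N\Delta}4.$$
This is the claimed bound. ∎

### D.2 Upper bounds in Theorem 4.1

Let $V_h(b)$ and $Q_h(b,a)$ be the optimal value functions on beliefs. On reachable states, they are maxima of linear functions with coefficients in $[0,1]$. So they are convex and $1$-Lipschitz in total variation. Telescoping the Bellman equation gives
$$J(\pi^\star)-J(\pi)=\sum_h\mathbb E^\pi[V_h(\mathbf b_h)-Q_h(\mathbf b_h,a_h)].$$

We construct an $n$-step policy forward in time, collecting data at step $h$ with the steps already constructed. Let $\bar b=\mathbb P^\pi(s_h\in\cdot\mid z_h)$. Apply Lemma B.3 to the $V_h$ term and Jensen's inequality to the $Q_h$ term. The $h$-th summand is then at most
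$$2\mu_n+D_h,\qquad D_h:=\mathbb E[V_h(\bar b)-Q_h(\bar b,a_h)].$$

**Frame-stacking.** Act greedily for $\bar b$. Then $D_h=0$.

For the other two classes, let $\tilde b$ be the Bayes filter started at the point mass on $s_{h-m}$ and updated to step $h$. An $m$-frame expert can compute it, and $\tilde b=\mathbb P^\pi(s_h\in\cdot\mid z_h,s_{h-m})$. For $h\le m$, set $\tilde b=\mathbf b_h$, which gives $D_h=0$ in both constructions.

**Action labels.** The expert acts greedily for $\tilde b$. The student therefore acts greedily for a fresh draw from the law of $\tilde b$ given $z_h$. By the Lipschitz property and Lemma B.3,
$$D_h\le2\,\mathbb E\,\mathsf{TV}(\bar b,\tilde b)\le4\mu_{m+1}.$$

**Value labels.** Use the loss $-\sum_ap(a)Q_h(\tilde b,a)$. The student maximizes $\mathbb E[Q_h(\tilde b,a)\mid z_h]$, which is at least $Q_h(\bar b,a)$ by convexity. Hence
$$D_h\le\mathbb E[Q_h(\tilde b,a_h)-Q_h(\bar b,a_h)].$$
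The immediate rewards cancel in expectation, so the right side is zero when $h=H$. Otherwise, with $Y=(z_h,a_h,x_{h+1})$, it equals
$$\mathbb E\Big[V_{h+1}\big(\mathbb P(s_{h+1}\in\cdot\mid Y,s_{h-m})\big)-V_{h+1}\big(\mathbb P(s_{h+1}\in\cdot\mid Y)\big)\Big].$$
Lemma B.3, applied to steps $h-m,\dots,h+1$, bounds this by $2\mu_{m+2}$. Summing over $h$ completes the proof. ∎

## E Omitted Proofs for the Noise Thresholds

### E.1 Proof of Theorem 5.1(b)

Use the following gadgets.

- For $\delta\ge1/2$, use the recall gadget with flip probability $1/2$. An $m$-step policy survives with probability $1/2$.
- For $\delta\ge2/3$, use the pair gadget with $q=3$, $\varepsilon=1/2$ and $m$ blank frames. By (2), survival is at most $3/4$.
- For $\delta\ge3/4$, use the parity gadget with $\varepsilon=1/2$ and $m$ blank frames. By (3), survival is at most $7/8$.

Each has at most $m+2$ steps and an executable strategy that never fails. Repeat it $\lfloor H/(m+2)\rfloor$ times, using Lemma B.2 in the last two cases. ∎

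### E.2 Proof of Theorem 5.1(a)

Write $\delta_\star=r/(r+1)$ with $r\in\{1,2,3\}$, and let $w=\lfloor m/3072\rfloor$. The claim is trivial if $w=0$. Since $k_r\le k_3=1536$, we have $2k_rw\le m$.

**Step 1: winning sets.** Call an action *safe* at a state if it is optimal there in the latent MDP. By the performance difference identity, a policy has value $J(\pi^{\sf latent})$ exactly when it almost surely takes only safe actions.

Given any $\pi$, consider the policy that switches to $\pi^{\sf latent}$ just before the first unsafe action. It has value $J(\pi^{\sf latent})$, so
$$J(\pi^{\sf latent})-J(\pi)\le\mathbb P^\pi[\text{some action is unsafe}].\tag{5}$$

For a set $B$ of states at step $h$, define
$$\mathsf{Next}(B,a,x)=\{s':\mathbb P_{h+1}(s'\mid s,a)\,\mathbb O_{h+1}(x\mid s')>0\text{ for some }s\in B\}.$$
Say that $a$ *wins* $B$ if it is safe throughout $B$ and, when $h<H$, every $\mathsf{Next}(B,a,x)$ is winning. A set is *winning* if some action wins it. An action that wins $B$ also wins its subsets. Since the POMDP is lossless, backward induction along a deterministic $\pi^\star$ shows that $\operatorname{supp}\mathbf b_1$ is always winning.

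**Step 2: hubs.** Divide time into intervals of $w$ steps, and group every $k_r$ consecutive intervals into an *epoch*. A history defines a layered graph. Its vertices are the pairs $(t,s)$ with $\mathbb O_t(x_t\mid s)>0$, and its edges are the transitions possible under the recorded actions.

Call a path *heavy* on an interval if it agrees with $\phi(x_t)$ at more than $w/(r+1)$ of its steps. Among any $r+1$ paths that are heavy on an interval, two meet there. By Hoeffding's inequality, the true path fails to be heavy on a given interval with probability at most
$$\beta:=\exp\big(-2w(\delta_\star-\delta)^2\big).$$

For each complete epoch, apply Lemma B.4 to all paths across it that are heavy on each of its intervals. If there are such paths, this gives hubs $v_1,\dots,v_r$, possibly with repetitions. *Label* each such path by the least $i$ for which its start reaches $v_i$ and $v_i$ reaches its end. Make these choices as functions of the epoch's frames and actions alone.

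**Step 3: an invariant.** Let $G_h$ be the set of paths $s_{1:h}$ that have positive posterior probability and are heavy on every interval of the epochs preceding the one containing $h$.

In the first epoch, put $B_h=\operatorname{supp}\mathbf b_h$. In later epochs, use the hubs and labels of the previous epoch. Let $R_i(h)$ be the set of states at step $h$ reachable from $v_i$, let $I_h$ be the set of labels of paths in $G_h$, and put
$$B_h=\bigcup_{i\in I_h}R_i(h).$$
Every path in $G_h$ ends in $B_h$. The sets $R_i(h)$ depend only on the last $m$ frames and actions, although $I_h$ may depend on the entire history.

We claim that
$$B_{h+1}\subseteq\mathsf{Next}(B_h,a_h,x_{h+1}).\tag{6}$$
Within the first epoch this is an equality. Within a later epoch it follows from $I_{h+1}\subseteq I_h$.

Suppose an epoch ends at $h$. Take $i\in I_{h+1}$, witnessed by $C\in G_{h+1}$. The state of $C$ at the start of this epoch reaches the new hub $v_i$. If this is the first epoch, that state lies in $\operatorname{supp}\mathbf b_1$. Otherwise it is reachable from the previous hub of $C$, whose label is in $I_h$. In either case, every state at step $h$ reachable from $v_i$ lies in $B_h$. This proves (6).

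By (6), as long as each $a_h$ wins $B_h$, the next set is winning. If the true path also lies in $G_h$, then $a_h$ is safe. The true path lies in every $G_h$ except with probability at most $H\beta$.

**Step 4: choosing a winning action.** In the first epoch the whole history is visible, so the policy or expert can prescribe an action that wins $B_h$. Later, say that an action wins $I\subseteq[r]$ if it wins $\bigcup_{i\in I}R_i(h)$. We may assume that $I_h$ is nonempty and winning. Choices not specified below are arbitrary. For $r=2,3$, train a full-history student by Forward.

*Case $r=1$.* Play an action that wins $\{1\}$. This is an $m$-step policy.

*Case $r=2$.* If $\{1,2\}$ is winning, the expert plays an action that wins it. Otherwise it plays an action that wins the label of its own path.

The student samples a path from its posterior and follows the expert. Suppose the sample lies in $G_h$. If $\{1,2\}$ is winning, the action wins $I_h$. If not, $I_h$ is a singleton and must consist of the sample's label, so again the action wins $I_h$.

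Jointly with the history, the sample has the law of the true path. So over all $H$ steps, the probability that some sample lies outside $G_h$ is at most $H^2\beta$.

*Case $r=3$.* Assign to each maximal winning set $I\subseteq[3]$ an action $a_I$ that wins it. Let $U(a)$ be the union of the sets assigned to $a$.

The expert uses its error bits to test whether its path lies in $G_h$. If not, it supplies zero loss. If so, and its label is $i$, it supplies the linear loss with action costs
$$c(i,a)=\begin{cases}|U(a)|&i\in U(a),\\ M&i\notin U(a).\end{cases}$$
There are finitely many histories, and posteriors do not depend on the executable policy. So we can choose $M$ such that $M$ times any positive posterior path probability exceeds $3$.

Exactly the labels in $I_h$ have positive weight in the student's objective, and some maximal winning set contains $I_h$. Therefore every action $a$ that the student plays satisfies $U(a)\supseteq I_h$ and minimizes $|U(a)|$ subject to this. We check that $a$ wins $I_h$.

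- If $I_h$ is a singleton, it lies in a set assigned to $a$.
- If $[3]$ is winning, then $a=a_{[3]}$.
- Otherwise $I_h$ is a maximal winning pair. Suppose $a\ne a_{I_h}$. Each element of $I_h$ then lies in another maximal set assigned to $a$, and these sets must be the other two pairs. Hence $|U(a)|=3$ while $U(a_{I_h})=I_h$, contradicting minimality.

In all three cases, the probability of an unsafe action is at most $H\beta+H^2\beta\le2H^2\beta$. The theorem follows from (5). ∎
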